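# Pac-Learning Recursive Logic Programs: The Power of Subgoal Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen (1995a) showed that one constant-depth determinate clause with a constant number of closed recursive literals can be learned in polynomial time. Along the way he considered, and set aside, an oracle that tells the learner which subgoals of a training example are true. We determine the power of this oracle. With it, programs with a constant number of clauses and *any* number of recursive literals are identifiable in polynomial time from equivalence queries, provided that negative examples fail finitely or through loops of constant size. No basecase oracle is needed. Long loops are a real obstacle: $c$ clauses with loops of size $\ell$ can emulate any DNF formula with $c\ell$ terms, in such a way that the oracle reveals nothing. DNF is also the only obstacle. We show that with the oracle, arbitrary constant-depth determinate closed recursive programs are polynomially predictable if and only if DNF is. Thus one recursive clause is as hard to learn as a whole program, and recursive programs are no harder to learn than nonrecursive ones.

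## 1. Introduction

Many inductive logic programming systems learn a recursive definition from a table of the target relation. Such a system does not run a recursive literal, but looks it up in the table. Recursion then appears to vanish from the learning problem, since a recursive literal is tested like any other. It returns when the hypothesis is applied to new data, for which there is no table.

Cohen (1995a, Section 4.1) discusses a formal version of this approach, in which an oracle reports whether a subgoal is true in the description of the current example. An algorithm of this kind had been conjectured to learn closed recursive constant-depth determinate clauses (Džeroski, Muggleton, & Russell, 1992). Cohen shows by example that the natural algorithm can fail, and replaces the oracle by forced simulation. The replacement has a price. The recursive literals must be guessed, so their number must be constant, and a second clause can be learned only with a "basecase" oracle. Without extra information, lifting either restriction gives a hard problem (Cohen, 1995b).

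Cohen's example rules out one algorithm, but it does not say what the oracle can do. That is the question of this paper. The learner may ask which facts are true in the descriptions it has been shown; we call these *subgoal queries*. It is never told how, or in what order, the facts were derived. It may not invent descriptions, and its hypothesis may not use the oracle.

We obtain three main results.

1. For constants $c$ and $\ell$, programs with $c$ clauses whose negative examples fail through loops of size at most $\ell$ are identifiable in polynomial time from equivalence and subgoal queries. The number of recursive literals is unrestricted. The case $\ell=1$ includes all terminating programs.
2. The same class is at least as hard to predict as DNF with $c\ell$ terms. In particular, when loops are unrestricted, a single clause is as hard as DNF.
3. Any polynomial prediction algorithm for DNF yields one, using subgoal queries, for programs with any number of clauses, any number of recursive literals, and loops of any size.

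Nonrecursive programs are already as hard as DNF. The third result therefore says that the truth values of subgoals pay for the whole cost of recursion. By contrast, without the oracle these programs are as hard to predict as log-space Turing machines (Cohen, 1995b), a problem that is not known to reduce to DNF.

The hypotheses of our algorithms are polynomial-time procedures rather than programs from the target class. The first algorithm, for instance, starts by believing every goal and withdraws those it cannot support. We show that some departure of this sort is necessary unless NP = RP.

Section 2 gives definitions. Sections 3, 4 and 5 prove the three results in turn, and Section 5 ends with the resulting classification. Section 6 treats mutual recursion and clauses that are not closed or not determinate. Related work and conclusions follow.

## 2. Background

We use the setting of Cohen (1995a), and assume the basic notions of logic programming (Lloyd, 1987).

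### 2.1 Logic Programs

Clauses have ordered bodies, and contain no function symbols or constants. A *database* $DB$ is a finite set of ground facts. An *extended instance* is a pair $e=(f,D)$, where $f$ is a ground fact of the target predicate $p$ and the *description* $D$ is a finite set of ground facts. A program $P$ *covers* $e$ if $DB\wedge D\wedge P\vdash f$. Facts of $p$ may occur in $DB\cup D$, where they serve as base cases.

A variable of a body literal is an *input* if it occurs earlier in the clause, and an *output* otherwise. The *mode* of the literal records its predicate and which positions hold inputs ($+$) and outputs ($-$). Head variables have *depth* zero, and the depth of an output is one more than the largest depth of an input of its literal (one, if there are no inputs). A body literal is *recursive* if its predicate is $p$. A clause is *closed* if its recursive literals have no outputs.

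A *declaration* $Dec=(p,a',R)$ gives the target predicate, its arity $a'\ge1$, and the set $R$ of permitted modes. Databases and descriptions are drawn from a fixed set of facts $\mathcal F$. We assume that every mode in $R$ is *determinate*: among the facts of $\mathcal F$, the input positions determine the output positions. Our algorithms work for every $\mathcal F$. For the lower bounds, $\mathcal F$ is the set of facts used in the constructions.

Throughout, $a$ and $d$ are constants and all arities are at most $a$. A *program* is a finite set of closed clauses with head predicate $p$, variables of depth at most $d$, and modes in $R$. The sizes of $DB$, $Dec$ and $(f,D)$ are the cardinalities of $DB$, $R$ and $D$. The size of a program is its number of literals.

### 2.2 Goals and Features

The *goals* of $e=(f,D)$ are the facts of $p$ whose arguments occur in $DB$, $D$ or $f$. We write $G(e)$ for the set of goals, and $B(e)$ for the set of goals that belong to $DB\cup D$. If $e$ has size at most $n_e$, then
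$$|G(e)|\le n_g:=\big(a(|DB|+n_e+1)\big)^a .$$

A ground instance of a clause is *applicable* if its nonrecursive body literals lie in $DB\cup D$. For $I\subseteq G(e)$, let $T_e(I)$ be the set of goals that are heads of applicable instances of clauses of $P$ whose recursive literals all lie in $I$. The operator $T_e$ is monotone. Put
$$M_0=B(e),\qquad M_{i+1}=M_i\cup T_e(M_i),\qquad M(e)=M_{n_g}.$$
Then $T_e(M(e))\subseteq M(e)$, and $P$ covers $e$ if and only if $f\in M(e)$. We call the members of $M(e)$ the *true* goals.

One application of $T_e$ can be described by a boolean formula. The features in the next lemma are in effect the literals of Cohen's bottom clause.

**Lemma 1** *There are a number $N$, polynomial in the size of $Dec$, and a polynomial-time computable map $\phi_e(g,I)\in\{0,1\}^N$, monotone in $I$ and independent of $P$, with the following property. For every program $P$ with $c$ clauses there is a monotone DNF formula $F_P$ with $c$ terms such that, for all $e$, $g$ and $I$,*
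$$g\in T_e(I)\iff F_P(\phi_e(g,I))=1 .$$

**Proof:** We define *paths* and their values at a goal $g$. Each argument position of $p$ is a path of depth zero, and its value is that argument of $g$. A path of depth at most $i+1$ is also formed from a mode in $R$ for a predicate $q\ne p$, one of its output positions, and a path of depth at most $i$ for each input position. Its value is found at that output position in the fact of $q$ in $DB\cup D$ having the given input values. By determinacy there is at most one such fact. If there is none, the value is undefined.

Since $a$ and $d$ are constants, there are polynomially many paths of depth at most $d$. The features are all statements about these paths of the forms
$$\pi=\pi',\qquad q(\pi_1,\dots,\pi_r)\in DB\cup D,\qquad p(\pi_1,\dots,\pi_{a'})\in I,$$
where $q\ne p$ is a predicate of $R$. A feature is false if one of its paths is undefined.

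Given a clause, attach to each variable the path that describes its first occurrence. Form a term containing the feature for each body literal, and an equality for each pair of head positions holding the same variable. In an applicable instance with head $g$, induction along the body shows that each variable is bound to the value of its path. If the recursive literals of the instance lie in $I$, the term is therefore true. Conversely, if the term is true, binding each variable to the value of its path gives such an instance. Let $F_P$ be the disjunction of these terms. ∎

### 2.3 Models of Learnability

A *subgoal query* names an example $e$ that the learner has already received and a goal $g\in G(e)$, and asks whether $g\in M(e)$. Polynomially many such queries reveal $M(e)$. The answers depend only on the relation that $P$ defines, whereas the answers of a basecase oracle depend on how $P$ is written.

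A *hypothesis* is a deterministic polynomial-time procedure that classifies extended instances without any oracle. An *equivalence query* proposes a hypothesis, and is answered by "yes" or by a misclassified instance. A class is *polynomially identifiable* if one algorithm, given $DB$ and $Dec$, always reaches "yes", and its running time at every point is polynomial in the sizes of $DB$, $Dec$, the target, and the largest counterexample so far.

A class is *polynomially predictable* if one algorithm does the following. It is given $DB$, $Dec$, $\epsilon$, $\delta$, and bounds $n_e$ and $n_t$ on the sizes of the examples and the target. It draws labeled examples from an arbitrary distribution. With probability at least $1-\delta$ it outputs a hypothesis with error at most $\epsilon$. Its running time is polynomial in $1/\epsilon$, $1/\delta$, $n_e$, $n_t$ and the sizes of $DB$ and $Dec$. Predictability of DNF is defined in the same way, with the numbers of variables and terms as size parameters.

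Either model may be supplemented with subgoal queries. Polynomial identifiability implies polynomial predictability (Angluin, 1988), and the usual simulation is unaffected by subgoal queries.

## 3. Learning Programs with Short Loops

### 3.1 Refutations

A goal may be false because every attempt to prove it reaches a dead end, or because some attempts only lead back to where they began. The following definition measures how much circularity is involved. It is a bounded form of the unfounded sets of Van Gelder, Ross and Schlipf (1991).

An *$\ell$-refutation* of $e=(f,D)$ is a sequence $S_1,\dots,S_r$ of subsets of $G(e)\setminus B(e)$, each of size at most $\ell$, whose union contains $f$, and such that for every $i$
$$S_i\cap T_e\big(G(e)\setminus(S_1\cup\dots\cup S_i)\big)=\emptyset. \tag{1}$$
In words, every applicable instance with its head in $S_i$ calls a goal in $S_i$ or in an earlier set. A program is *$\ell$-bounded* if every instance over $\mathcal F$ that it does not cover has an $\ell$-refutation. There are two simple sufficient conditions.

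**Finite failure.** If Prolog's search for a proof of $f$ fails finitely, then $f$ is eventually dropped from the decreasing sequence $I_0=G(e)$, $I_{i+1}=B(e)\cup T_e(I_i)$ (Lloyd, 1987, Chapter 3). Listing the goals one at a time, in the order in which they are dropped, gives a 1-refutation. So a program that terminates on its negative instances is 1-bounded.

**Small components.** The *call graph* has an edge from $g$ to $g'$ when an applicable instance with head $g$ has $g'$ in its body. Suppose its strongly connected components have size at most $\ell$. List the components so that no edge leads to a later one, and keep only their false goals. Every applicable instance with a false head has a false subgoal, so this is an $\ell$-refutation of any false $f$.

### 3.2 The Learning Algorithm

The main difficulty is that truth values do not show which recursive calls are safe.

> **Example.** Let $DB=\{p(c_0)\}$, and let $D$ arrange $c_0,c_1,c_2$ in a ring by means of *prev* and *next*. Let the target be
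>
> p(X) ← prev(X,Y) ∧ p(Y).
>
> All three goals are true. No truth value gives a reason to delete a literal from
>
> p(X) ← prev(X,Y) ∧ next(X,Z) ∧ p(Y) ∧ p(Z).
>
> Yet this clause proves neither $p(c_1)$ nor $p(c_2)$, because each calls the other.

Our algorithm makes no attempt to remove the spurious calls. It evaluates its hypothesis in a way that makes them harmless.

The hypothesis is represented by a monotone CNF formula $H(x_1,\dots,x_\ell)$, where each $x_j$ is a block of $N$ variables. We say that a set $S\subseteq I$ is *supported in $I$* if there are $g_1,\dots,g_\ell\in S$, not necessarily distinct, with
$$H\big(\phi_e(g_1,I\setminus S),\dots,\phi_e(g_\ell,I\setminus S)\big)=1 .$$
The intended meaning is that *some* member of $S$ can be derived without the help of $S$. The learner need not know which member it is.

Figure 1 shows the evaluation procedure *Prune* and the learning algorithm *Support*. In the example, once *Support* has processed the ring with $\ell=1$, each of $p(c_1)$ and $p(c_2)$ is supported by the other goals, and *Prune* keeps both.

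```
begin subroutine Prune(H, e):
    I ← G(e)
    while some nonempty S ⊆ I − B(e) with |S| ≤ ℓ is not supported in I do
        I ← I − S, for the first such S in a fixed order
    accept e = (f, D) iff f ∈ I
end

begin algorithm Support(c, ℓ, Dec, DB):
    H ← the conjunction of all disjunctions of at most cℓ of the
        ℓN variables, including the empty disjunction
    repeat
        ask the equivalence query Prune(H, ·)
        if the answer is "yes" then return Prune(H, ·)
        let e be the counterexample; find M(e) by subgoal queries
        for each nonempty S ⊆ M(e) − B(e) with |S| ≤ ℓ do
            list all of S as g₁, …, g_ℓ, with repetitions if needed
            delete from H every disjunction that is false at
                (φ_e(g₁, M(e) − S), …, φ_e(g_ℓ, M(e) − S))
    endrepeat
end
```

Figure 1: A learning algorithm for $\ell$-bounded programs with $c$ clauses

**Theorem 2** *For any constants $a$, $d$, $c$ and $\ell$, the $\ell$-bounded programs with at most $c$ clauses are polynomially identifiable from equivalence and subgoal queries. At most $(\ell N+1)^{c\ell}$ counterexamples are needed, whatever the number of recursive literals.*

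**Proof:** Let $P$ be the target, and put
$$F^*(x_1,\dots,x_\ell)=F_P(x_1)\vee\dots\vee F_P(x_\ell).$$
We establish three claims.

**Claim 1.** At all times $H$ implies $F^*$.

The formula $F^*$ has at most $c\ell$ terms. By distributivity it is a conjunction of disjunctions of at most $c\ell$ variables, and all of these are initially in $H$. It is enough to show that every point used for deletion satisfies $F^*$, since none of these disjunctions is then deleted.

Let $S\subseteq M(e)\setminus B(e)$ be nonempty. Take the least $i$ for which $S$ meets $M_{i+1}$, and take $g\in S\cap M_{i+1}$. Then $M_i\subseteq M(e)\setminus S$ and $g\in T_e(M_i)$, so $g\in T_e(M(e)\setminus S)$. Since $g$ is among $g_1,\dots,g_\ell$, Lemma 1 shows that the point satisfies $F^*$.

**Claim 2.** *Prune* never accepts a negative instance.

Let $S_1,\dots,S_r$ be an $\ell$-refutation of $e$, and let $I$ be the final set computed by *Prune*. Suppose that $I$ meets some $S_i$. Take the least such $i$ and put $S=I\cap S_i$. Because the loop has ended, $S$ is supported in $I$. By Claim 1 and Lemma 1, some $g\in S$ lies in $T_e(I\setminus S)$. But $I\setminus S$ is disjoint from $S_1\cup\dots\cup S_i$, so by monotonicity this contradicts (1). Hence $I$ meets no $S_i$, and $f\notin I$.

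**Claim 3.** If processing $e$ deletes nothing from $H$, then *Prune*$(H,e)$ removes no true goal.

Initially $M(e)\subseteq I$. Suppose that this still holds, and consider a set $S\subseteq I\setminus B(e)$ of size at most $\ell$ for which $S'=S\cap M(e)$ is nonempty. Let $g_1,\dots,g_\ell$ be the listing of $S'$ used by *Support*. Since nothing is deleted, $H$ is true at the point with blocks $\phi_e(g_j,M(e)\setminus S')$. Now
$$M(e)\setminus S'=M(e)\setminus S\subseteq I\setminus S,$$
and both $\phi_e$ and $H$ are monotone. So $S$ is supported in $I$ and is not removed. The inclusion $M(e)\subseteq I$ therefore persists.

**Correctness and query efficiency.** By Claim 2 every counterexample is positive. By Claim 3 it then causes a deletion. Initially $H$ has at most $(\ell N+1)^{c\ell}$ disjunctions, which bounds the number of counterexamples.

**Efficiency.** Processing a counterexample takes at most $n_g$ subgoal queries and examines at most $n_g^\ell$ sets. *Prune* performs at most $n_g$ removals. Each is found by examining at most $n_g^\ell$ sets, and at most $\ell^\ell$ tuples for each set. All of this takes polynomial time. ∎

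The proof needs refutations only for those negative instances that can actually be presented to the learner. The oracle is essential here. Cohen (1995b, Theorem 3) shows that without it one clause with many recursive literals is cryptographically hard to predict, and the negative instances of that construction fail finitely.

## 4. Limits on Learning with Subgoal Queries

Theorem 2 restricts the loops of the target, and its hypotheses are not logic programs. We now show that both features are needed.

### 4.1 Long Loops

The oracle can be made useless by arranging that all the goals of interest are true together or false together.

**Theorem 3** *Let $a\ge2$ and $d\ge1$. Predicting DNF with $c\ell$ terms over $n$ variables reduces, in time polynomial in $n$, $c$ and $\ell$, to predicting $\ell$-bounded programs with $c$ clauses using subgoal queries.*

**Proof:** Write the formula as $F=\bigvee_{i,j}t_{i,j}$, where $1\le i\le c$ and $j$ ranges over the integers modulo $\ell$. Let $\lambda$ range over the $2n$ boolean literals. The declaration has a unary target predicate $p$ and the modes $p(+)$ and $next_{j,\lambda}(+,-)$. The database is $\{p(yes)\}$.

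For $x\in\{0,1\}^n$, introduce constants $v_{x,j}$. The description $D_x$ contains, for all $j$, $j'$ and $\lambda$, the fact $next_{j,\lambda}(v_{x,j'},w)$, where
$$w=\begin{cases}v_{x,j+1}&\text{if } j'=j \text{ and } \lambda \text{ is false at } x,\\ yes&\text{otherwise.}\end{cases}$$
We use fresh predicates $next_{j,\lambda}$ and constants $v_{x,j}$ for each pair $(n,\ell)$, so the modes are determinate on the union of all these descriptions. The instance for $x$ is $(p(v_{x,0}),D_x)$.

The $i$-th clause of the target program is
$$p(X)\leftarrow\bigwedge_{j,\lambda}next_{j,\lambda}(X,Y_{j,\lambda})\ \wedge\ \bigwedge_j\ \bigwedge_{\lambda\in t_{i,j}}p(Y_{j,\lambda}).$$
In any description over $\mathcal F$, the only edges of the call graph lead from a goal $p(v_{x,j})$ to $p(v_{x,j+1})$ or to $p(yes)$. The components have size at most $\ell$, so the program is $\ell$-bounded.

Apply the $i$-th clause to $p(v_{x,j})$ in $D_x$. If $x$ satisfies $t_{i,j}$, every subgoal is $p(yes)$. Otherwise $p(v_{x,j+1})$ is a subgoal, and the only other possible subgoal is $p(yes)$.

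If $F(x)=1$, some goal $p(v_{x,j})$ is therefore proved at once, and the rest follow by going backward around the ring. If $F(x)=0$, every clause makes every goal of the ring depend on the next, so none can be proved first.

Thus every $p(v_{x,j})$ has truth value $F(x)$, and the only other goal is $p(yes)$. The mapping preserves labels, and all subgoal queries can be answered from the label alone. ∎

With $c=1$, one clause is as hard as all of DNF. So unless DNF is predictable, no use of subgoal queries can repair the algorithm that Cohen discarded. Two simpler classes are hard for the same reason.

**Proposition 4** *Let $a\ge2$ and $d\ge1$. Even with subgoal queries, each of the following is as hard to predict as DNF: (i) programs with one nonrecursive clause and one clause having a single recursive literal; (ii) nonrecursive programs.*

**Proof:** Let $F=\bigvee_j t_j$, with $j$ taken modulo $s$, and let the database be empty. Use a ring of $s$ fresh constants $v_{x,j}$, with facts $succ(v_{x,j},v_{x,j+1})$. Include the fact $ok_{j,\lambda}(v_{x,j'})$ whenever $j'\ne j$ or $\lambda$ is true at $x$. For (i) take the program
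$$p(X)\leftarrow succ(X,Y)\wedge p(Y),\qquad\qquad p(X)\leftarrow\bigwedge_j\bigwedge_{\lambda\in t_j}ok_{j,\lambda}(X).$$
The second clause succeeds on $v_{x,j}$ exactly when $x$ satisfies $t_j$, so every goal has truth value $F(x)$.

For (ii) use a ring of length one, and a clause $p(X)\leftarrow\bigwedge_{\lambda\in t}ok_{0,\lambda}(X)$ for each term $t$. The only goal is then the instance fact. ∎

Theorem 3 also shows that Theorem 2 cannot be extended to slowly growing $c$ or $\ell$. Daniely and Vardi (2021) assume that *local pseudorandom generators with polynomial stretch* exist. This means that for every $\sigma>1$ there is a constant-arity predicate for which Goldreich's generator, on a random hypergraph with $n$ vertices and $n^\sigma$ edges, cannot be distinguished from uniform in polynomial time with advantage above $1/3$. Under this assumption they prove that, for every $s(n)\to\infty$, DNF with $s(n)$ terms is not polynomially predictable.

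**Corollary 5** *Assume that such generators exist, and let $a\ge2$ and $d\ge1$. Let $c,\ell\ge1$ be nondecreasing, polynomial-time computable functions of the size of the declaration. Then the $\ell$-bounded programs with at most $c$ clauses are polynomially predictable with subgoal queries if and only if $c\ell$ is bounded.*

**Proof:** The bounded case is Theorem 2. Otherwise apply Theorem 3 with $\min(c(n),n)$ clauses and rings of length $\min(\ell(n),n)$. The product of these numbers tends to infinity. The declaration has size at least $n$, so the resulting programs belong to the class. ∎

### 4.2 Hypotheses That Are Clauses

**Proposition 6** *Let $a\ge2$ and $d\ge1$. Unless NP = RP, no polynomial prediction algorithm with subgoal queries for 1-bounded single clauses always outputs a single clause satisfying the declaration.*

**Proof:** Let $\psi$ be a CNF formula over $n\ge1$ variables. Let $\lambda$, $\mu$ and $\nu$ range over the $2n$ literals, and let $K$ range over the conjuncts of $\psi$, viewed as sets of literals. The modes are $p(+)$ and $s_\mu(+,-)$, and $DB=\{p(yes)\}$. There is one description $D$, containing

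- $s_\mu(u_\lambda,u_{\neg\lambda})$ if $\mu=\lambda$, and $s_\mu(u_\lambda,yes)$ otherwise;
- $s_\mu(w_K,no)$ if $\mu\in K$, and $s_\mu(w_K,yes)$ otherwise.

The instances $(p(u_\lambda),D)$ are labeled positive, and the instances $(p(w_K),D)$ negative.

Suppose that $\alpha$ is a satisfying assignment, viewed as a set of $n$ literals, and consider the clause
$$p(X)\leftarrow\bigwedge_{\mu\in\alpha}\big(s_\mu(X,Y_\mu)\wedge p(Y_\mu)\big).$$
Its call graphs are acyclic because $\alpha$ contains no complementary pair, so it is 1-bounded. Its true goals in $D$ are exactly $p(yes)$ and the goals $p(u_\lambda)$. This set does not depend on $\alpha$, so examples and subgoal queries can be simulated without knowing $\alpha$.

Conversely, let $C$ be a clause with head $p(X)$ that satisfies the declaration and agrees with the labels. Suppose that some $s$-literal of $C$ has an input $V\ne X$, and take the first such literal. Then $V$ was introduced by a literal $s_\nu(X,V)$. On $u_\lambda$ with $\lambda\ne\nu$, the variable $V$ is bound to $yes$ and the clause fails, which contradicts the label. So all $s$-literals have input $X$. Also, $p(X)$ is not in the body, since $C$ would then derive nothing.

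Let $\alpha$ be the set of $\mu$ for which $C$ contains both $s_\mu(X,V)$ and $p(V)$ for some $V$. If $\alpha$ contained $\lambda$ and $\neg\lambda$, then $p(u_\lambda)$ and $p(u_{\neg\lambda})$ would each require the other. If $\alpha$ missed some $K$, then $p(w_K)$ would be proved. Hence $\alpha$ is a partial assignment that satisfies $\psi$.

Now run the supposed algorithm, within its time bound, on the uniform distribution over these examples. Take $\delta=1/3$, and take $\epsilon$ below the probability of one example. Accept $\psi$ if the set $\alpha$ read from the output is consistent and satisfies $\psi$. This places satisfiability in RP. ∎

## 5. Learning Arbitrary Recursive Programs

We now show that the lower bound of Section 4.1 is exact. By Lemma 1, one step of a program is a DNF formula, so it is tempting to train a DNF predictor on the pairs
$$\big(\phi_e(g,M(e)),\ [g\in M(e)]\big)$$
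and then to iterate it. This fails. The predictor may explain each true goal by its consequences, or by the goal itself, and then derive nothing when started from $B(e)$.

What we need is a predictor for the vectors $\phi_e(g,I)$, where $I$ is the set of goals derived so far. For these vectors the oracle gives labels that can be wrong, since $g$ may be true without following from $I$ in one step. However, as long as $I\subseteq M(e)$, the labels err in only one direction. Moreover, it does no harm to derive a true goal early.

### 5.1 Learning from One-Sided Labels

We use the following tool for labels of this kind. It is a form of positive reliable learning (Kalai, Kanade, & Mansour, 2012).

**Lemma 7** *Suppose that DNF is polynomially predictable. Then there is an algorithm Cover that takes $N$, $s$, $\gamma$, $\delta$ and samples from a distribution on pairs $(x,y)\in\{0,1\}^N\times\{0,1\}$, runs in time polynomial in $N$, $s$, $1/\gamma$ and $1/\delta$, and outputs a circuit $h$. If $F$ is a DNF formula with at most $s$ terms and $\Pr[F(x)=1,\,y=0]=0$, then with probability at least $1-\delta$,*
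$$\Pr[h(x)=1,\ y=0]\le\gamma\qquad\text{and}\qquad\Pr[h(x)=0,\ F(x)=1]\le\gamma .$$

**Proof:** See Appendix A. ∎

### 5.2 The Learning Algorithm

The hypothesis is a list of circuits $h_1,\dots,h_{n_g}$, one for each round of bottom-up evaluation. On an instance $e=(f,D)$ it computes
$$I_0(e)=B(e),\qquad I_i(e)=I_{i-1}(e)\cup\{g\in G(e): h_i(\phi_e(g,I_{i-1}(e)))=1\},$$
and it accepts if $f\in I_{n_g}(e)$. Each circuit is trained on the sets that its predecessors actually produce, as shown in Figure 2.

```
begin algorithm Stage(Dec, DB, n_e, n_t, ε, δ):
    for i = 1, …, n_g do
        h_i ← Cover(N, n_t, ε/(2 n_g²), δ/n_g), with samples from Sample(i)
    return h₁, …, h_{n_g}
end

begin subroutine Sample(i):
    draw a fresh example e; find M(e) by subgoal queries
    I ← I_{i−1}(e), computed from h₁, …, h_{i−1}
    choose g uniformly from G(e)
    if I ⊆ M(e) and g ∉ M(e) then y ← 0 else y ← 1
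    return (φ_e(g, I), y)
end
```

Figure 2: A learning algorithm for arbitrary programs

The test $I\subseteq M(e)$ in *Sample* is important. If an earlier circuit has admitted a false goal, the target clauses may derive further false goals from it. Giving these the label 0 would violate the hypothesis of Lemma 7.

**Theorem 8** *If DNF is polynomially predictable, then for any constants $a$ and $d$ the class of all programs is polynomially predictable with subgoal queries. In fact, with probability at least $1-\delta$ the hypothesis satisfies $\Pr_e[I_{n_g}(e)\ne M(e)]\le\epsilon$.*

**Proof:** Let $P$ be the target, and put $\gamma=\epsilon/(2n_g^2)$. The formula $F_P$ has at most $n_t$ terms.

**Correctness.** Fix any $h_1,\dots,h_{i-1}$. If *Sample*$(i)$ returns $y=0$, then $I\subseteq M(e)$ and $g\notin M(e)$. Since $T_e(I)\subseteq T_e(M(e))\subseteq M(e)$, Lemma 1 gives $F_P(\phi_e(g,I))=0$. So the hypothesis of Lemma 7 holds exactly, however the earlier circuits behave. With probability at least $1-\delta$, all calls to *Cover* therefore meet their guarantee. Assume that they do.

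Say that $e$ is *spoiled at stage $i$* if some $g\in G(e)$ gives a pair $(x,y)$ in *Sample*$(i)$ for which either $h_i(x)=1$ and $y=0$, or $h_i(x)=0$ and $F_P(x)=1$. Each goal is chosen with probability at least $1/n_g$. Hence $e$ is spoiled at stage $i$ with probability at most $2\gamma n_g$, and at some stage with probability at most $2\gamma n_g^2=\epsilon$.

Suppose that $e$ is never spoiled. We show by induction that
$$M_i\subseteq I_i(e)\subseteq M(e).$$
This is clear for $i=0$. Assume it for $i-1$. Since $I_{i-1}(e)\subseteq M(e)$, every false goal has $y=0$ at stage $i$, and so is not admitted by $h_i$. This gives the second inclusion. Every goal in $T_e(I_{i-1}(e))$ has $F_P(x)=1$, and so is admitted. Therefore
$$I_i(e)\supseteq I_{i-1}(e)\cup T_e(I_{i-1}(e))\supseteq M_{i-1}\cup T_e(M_{i-1})=M_i .$$
Taking $i=n_g$ gives $I_{n_g}(e)=M(e)$.

**Efficiency.** There are $n_g$ calls to *Cover*, all with the same polynomially bounded parameters. In particular, the size bound on $h_i$ does not depend on the earlier circuits. Producing a sample takes at most $n_g$ subgoal queries. Both this and evaluating the final hypothesis take at most $n_g^2$ circuit evaluations. ∎

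### 5.3 Combining the Results

Consider the classes obtained by imposing, or not imposing, a positive constant bound on each of three quantities: the number of clauses, the number of recursive literals in a clause, and the loop size $\ell$. Table 1 lists all of them.

| Clauses | Recursive literals | Loop size | With subgoal queries |
|---|---|---|---|
| one | constant | unrestricted | polynomial (Cohen, 1995a) |
| constant | constant or unrestricted | constant | polynomial |
| one | unrestricted | unrestricted | equivalent to DNF |
| constant, at least two | constant or unrestricted | unrestricted | equivalent to DNF |
| unrestricted | constant or unrestricted | constant or unrestricted | equivalent to DNF |

Table 1: Predictability of constant-depth determinate closed recursive programs

**Theorem 9** *Let $a\ge2$ and $d\ge1$. The classes in the first two rows of Table 1 are polynomially predictable with subgoal queries. Each of the other classes is polynomially predictable with subgoal queries if and only if DNF is polynomially predictable.*

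**Proof:** Cohen (1995a, Theorem 7) shows that the classes of the first row are polynomially identifiable from equivalence queries alone. The second row is Theorem 2. For the remaining rows, the "if" direction is Theorem 8. The "only if" directions are, in order, Theorem 3 with $c=1$, Proposition 4(i), and Proposition 4(ii). For the last of these, note that nonrecursive programs are 1-bounded. ∎

## 6. Extending the Results

### 6.1 Mutual Recursion

Suppose that the declaration lists several target predicates, that a literal of any of them counts as recursive, and that subgoal queries may concern all of them. Let $G(e)$ contain the goals of every target predicate, which multiplies $n_g$ by their number. The proof of Lemma 1 gives a formula $F_p$ for each target predicate $p$, with one term for each clause of $p$.

If we add features that name the predicate of the goal, these formulas combine into a single $F_P$. Theorem 8 then holds with the same proof.

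For Theorem 2 it suffices that *each predicate* have at most $c$ clauses. Keep a separate formula $H_{p_1,\dots,p_\ell}$ for each $\ell$-tuple of target predicates. A tuple of goals is tested with, and used to update, the formula for its tuple of predicates. Claim 1 now states that this formula implies $F_{p_1}(x_1)\vee\dots\vee F_{p_\ell}(x_\ell)$, and the three claims are proved as before. The number of formulas is polynomial, and hence so is the number of counterexamples.

### 6.2 The Closedness and Determinacy Assumptions

Call a clause *$m$-open* if it has a set of at most $m$ variables with the following property: when these are treated as inputs of depth zero, the clause is closed, has depth at most $d$, and has its modes in $R$. This permits recursive literals with outputs, and nondeterminate literals such as the one in the usual definition of transitive closure. (A mode with no outputs is always determinate.)

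**Proposition 10** *For any constant $m$, Theorem 8 holds for programs of $m$-open clauses.*

**Proof:** Clauses contain no constants, so a derivation of a goal need only use the constants of $DB$, $D$ and $f$. There are at most $n_c=a(|DB|+n_e+1)$ of these.

For each $m$-tuple of these constants, form the features of Lemma 1 with the tuple supplying $m$ more paths of depth zero, and append one feature that is always true. Concatenate these blocks, and pad with zero blocks until there are $n_c^m$ blocks. A goal lies in $T_e(I)$ exactly when, in some block, the appended feature and the term of some clause are both true. This is a DNF formula with at most $n_tn_c^m$ terms.

The proof of Theorem 8 uses only the monotonicity of $T_e$ and the existence of such a formula. It therefore applies with the larger numbers of features and terms. ∎

## 7. Related Work

The closest work is that of Cohen (1995a, 1995b), from which we take the setting, the bottom clause and the oracle. His algorithms enumerate the recursive literals of the target, so their running time is exponential in the number of these literals. Theorem 2 has no such dependence. The idea of checking one DNF term at each level of a recursion comes from his hardness proofs, and Proposition 4(i) is essentially that idea with the recursion closed into a ring. Theorem 3 differs in that the formula is encoded entirely by the choice of recursive calls.

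Džeroski et al. (1992) analyze recursive determinate programs with additional queries and under a restricted class of distributions. Our lower bounds concern the distribution-free problem, with the oracle used as Cohen describes. The danger of testing recursive literals against a table is well known in practice (De Raedt, Lavrač, & Džeroski, 1993; Cameron-Jones & Quinlan, 1993). To our knowledge its computational cost had not been determined. When clauses have constant length they can be enumerated and tested against models (De Raedt & Džeroski, 1994), but our clauses have no length bound.

Large classes of Horn programs can be learned if the learner may construct its own descriptions (Angluin, Frazier, & Pitt, 1992; Arimura, 1997; Khardon, 1999; Arias & Khardon, 2002). The closure queries of Arias, Balcázar and Tîrnăucă (2017) are also of this type. Such algorithms isolate a clause by shrinking or combining examples, which subgoal queries do not allow.

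Other work makes a long computation learnable by revealing its steps in order (Rivest & Sloan, 1988; Joshi et al., 2025). Here the order is hidden, and it varies from one example to the next. Narasimhan, Parkes and Singer (2015) draw a similar distinction, between observing a whole cascade in a network and observing only its final state.

Several of our techniques are borrowed. Learning a DNF formula with few terms as a CNF formula, and the pattern of proof in Proposition 6, are due to Valiant (1984) and Pitt and Valiant (1988). Requiring outside support for a set of atoms is the idea behind loop formulas (Lin & Zhao, 2004). For $\ell=1$, *Prune* is close to the greatest-fixed-point semantics of coinductive logic programming (Simon, Mallya, Bansal, & Gupta, 2006). Training each stage on the output of the earlier stages appears in Ross and Bagnell (2010) and Michael (2014).

The proof of Lemma 7 is also assembled from known ideas. Bshouty and Burroughs (2005) reduce DNF to one-sided learning of conjunctions, and the lemma runs in the opposite direction. Groups of examples are related to one-sided noise by Blum and Kalai (1998). A hybrid argument followed by boosting is used by Vadhan (2017), and the form of boosting we use follows Trevisan, Tulsiani and Vadhan (2009).

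## 8. Conclusions

We have asked how much it helps a learner to know which subgoals of its examples are true. For terminating programs with a constant number of clauses, this knowledge removes both the bound on the number of recursive literals and the need for a basecase oracle. The same holds when negative examples involve loops of constant size. Under a standard pseudorandomness assumption, neither the number of clauses nor the loop size in this result can be allowed to grow.

For unrestricted programs, the learning problem becomes exactly as hard as DNF. Since DNF is believed to be hard, this is a classification and not a practical algorithm. It shows that, up to polynomial factors, seeing the order of the derivations would not make the general problem easier, because nonrecursive programs are already as hard.

The reduction in Theorem 8 relies on examples being drawn independently from one distribution. We do not know whether there is a corresponding reduction for learning from equivalence queries.

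## Appendix A. Additional Proofs

We prove Lemma 7. For a distribution $\mu$ and a boolean function $u$, write $\mu(u)$ for $\Pr_{x\sim\mu}[u(x)=1]$.

Let $A$ be a prediction algorithm for DNF, run with error $1/8$ and failure probability $1/4$. Let $\theta(n,s)\ge1$ be a polynomial bound on its running time for $n$ variables and $s$ terms. By imposing clocks we may assume that, on any input, $A$ stops within this bound and outputs a circuit.

Assume that $\gamma\le1$, and put $\beta=\gamma^2/2$. Let $m$ be the least positive integer with
$$\theta(mN,ms)\exp(-\beta m)\le 1/4 .$$
Since $\theta$ is a polynomial, $m$ is polynomially bounded in $N$, $s$ and $1/\gamma$. Put $\rho=\beta/(8m)$, and let $\tau$ be the power of two with $\rho/4<\tau\le\rho/2$.

**Step 1: finding a weak test.** Suppose that we can sample from distributions $\mu_0$ and $\mu_1$ on $\{0,1\}^N$ with $\mu_0(F)=0$ and $\mu_1(F)\ge\beta$. We construct in polynomial time a circuit $u$ that, with probability at least $1/(8m)$, satisfies
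$$\mu_1(u)-\mu_0(u)\ge\frac1{4m}. \tag{2}$$

Generate examples for $A$ by choosing a uniform bit $b$, drawing $x_1,\dots,x_m$ independently from $\mu_b$, and labeling the tuple with $b$. The formula $F(x_1)\vee\dots\vee F(x_m)$ has $mN$ variables and at most $ms$ terms. It always agrees with $b$ when $b=0$. When $b=1$, it disagrees with probability at most $\exp(-\beta m)\le1/4$.

By the choice of $m$, with probability at least $3/4$ the first $\theta(mN,ms)$ labels all agree with this formula. In that event $A$ behaves as it would on correctly labeled examples. So with probability at least $1/2$, its output $h'$ has error at most $1/8$ with respect to the formula, and hence at most $1/4$ with respect to $b$. Assume that this happens.

Let $\kappa_j$ be the probability that $h'$ accepts when its first $j$ arguments are drawn from $\mu_1$ and the rest from $\mu_0$. The error bound gives $\kappa_m-\kappa_0\ge1/2$. Choose $j$ uniformly from $\{1,\dots,m\}$. Fix the arguments before the $j$-th by sampling from $\mu_1$, and those after it by sampling from $\mu_0$. Let $u$ be the resulting function of the $j$-th argument.

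The expected value of $\mu_1(u)-\mu_0(u)$ is $(\kappa_m-\kappa_0)/m\ge1/(2m)$. Since the difference is at most 1, inequality (2) holds with probability at least $1/(4m)$. The overall probability is thus at least $1/(8m)$.

**Step 2: the algorithm.** *Cover* maintains a function $r:\{0,1\}^N\to[0,1]$, which is initially zero. Define
$$\mathrm{cor}(u)=E[(y-r(x))\,u(x)],\qquad w_1=E[y(1-r(x))],\qquad w_0=E[(1-y)\,r(x)] .$$
Let $\mu_1$ and $\mu_0$ be the distributions of $x$ obtained by keeping a sample with probability $y(1-r(x))$ and $(1-y)r(x)$, respectively. When $w_0$ and $w_1$ are positive, the identity $y-r=y(1-r)-(1-y)r$ gives
$$\mathrm{cor}(u)=w_1\big(\mu_1(u)-\mu_0(u)\big)+(w_1-w_0)\,\mu_0(u). \tag{3}$$

*Cover* runs for at most $L=\tau^{-2}+1$ rounds. Put $\eta=\delta/(3L)$. Each round proceeds as follows.

1. Form a list of tests containing the constant 1, the test $h_r(x)=[\,r(x)\ge1-\gamma/2\,]$, and the results of $\lceil 8m\ln(1/\eta)\rceil$ independent runs of Step 1. Let $Z$ be a polynomial bound on the number of samples from $\mu_0$ and $\mu_1$ that these runs need. Abandon a run if one of its samples is not obtained within $\lceil(2/\beta)\ln(Z/\eta)\rceil$ attempts.
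2. Using fresh samples, estimate $\mathrm{cor}(u)$ for every listed test, so that with probability at least $1-\eta$ all estimates are within $\rho/4$. By Hoeffding's inequality, polynomially many samples suffice.
3. If the estimate for some $u$ has absolute value at least $3\rho/4$, let $\sigma$ be its sign, and replace $r$ by $r+\sigma\tau u$, truncated to $[0,1]$. Otherwise stop and output $h_r$.

If all $L$ rounds make an update, *Cover* outputs the constant 0. The values of $r$ are multiples of $\tau$. Each update adds one test and a little arithmetic to the circuit for $r$, and $h_r$ reuses the value already computed. Hence the running time and the size of the output are polynomial.

**Step 3: the list contains a useful test.** Consider a round in which $E[F(x)(1-r(x))]\ge\beta$. We claim that with probability at least $1-2\eta$ some listed test has $|\mathrm{cor}(u)|\ge\rho$.

If $|w_1-w_0|\ge\rho$, the constant test will do, so suppose otherwise. Since $F(x)\le y$ with probability one, we have $w_1\ge\beta$, and so $w_0\ge\beta-\rho\ge\beta/2$. For the same reason $\mu_1(F)\ge\beta$ and $\mu_0(F)=0$.

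Each sampling attempt succeeds with probability at least $\beta/2$, so the probability that some run is abandoned is at most $\eta$. If runs were never abandoned, the probability that none of them achieved (2) would be at most $\eta$. Finally, by (3), a test that achieves (2) has
$$\mathrm{cor}(u)\ge\frac{\beta}{4m}-\rho=\rho .$$

**Step 4: conclusion.** With probability at least $1-3L\eta=1-\delta$, in every round the estimates are accurate and the conclusion of Step 3 holds whenever its hypothesis does. Assume this.

An update uses a test with $\sigma\,\mathrm{cor}(u)\ge\rho/2\ge\tau$. Hence
$$E[(y-r-\sigma\tau u)^2]\le E[(y-r)^2]-2\tau\sigma\,\mathrm{cor}(u)+\tau^2\le E[(y-r)^2]-\tau^2 ,$$
and truncation does not increase the left side. This quantity is nonnegative and is initially at most 1. So there are at most $\tau^{-2}$ updates, and *Cover* stops with some output $h=h_r$.

In the last round every listed test has $|\mathrm{cor}(u)|<\rho$. By Step 3, $E[F(1-r)]<\beta$. Wherever $h=0$ we have $1-r>\gamma/2$, so
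$$\Pr[h=0,\ F=1]\le 2\beta/\gamma=\gamma .$$
Wherever $h=1$ we have $1-r\le\gamma/2$, and $h$ is itself a listed test, so
$$\Pr[h=1,\ y=0]=E[h(1-r)]-\mathrm{cor}(h)\le\gamma/2+\rho\le\gamma .$$
These are the two required bounds. ∎
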